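\documentclass[sigconf, nonacm]{acmart}
\usepackage{amsmath}
\usepackage{booktabs}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ES}{\mathbf{E}_{\Sigma}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\minPts}{\mathit{minPts}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}

\title{The Price of Keeping the Top $m$: Lower Bounds for Density-based Clustering with Capped Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
sDBSCAN scores each of $n$ points on $D$ lists, keeps the top $m$ points of every list, and compares each point with the contents of $k$ lists. We study how small its cost $n(D+km)$ can be made when the scores, and the lists that a point enters and probes, follow \emph{arbitrary} data-independent rules. We allow the radius to be relaxed by a factor $c>1$, and consider worst-case data with a small constant radius, dimension $\Omega(\log n)$ and $3\le\minPts\le n^{o(1)}$.

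For keeping clusters connected, the optimal exponent of the cost is $2$ when $c\le\sqrt2$ and $1+1/(c^2-1)$ when $c\ge\sqrt2$. The latter rises to $3/2+1/(2c^2-2)$ if every point is scored on every list, as in sDBSCAN. For identifying core points, the optimal exponent is $1+1/(c^2-1)$ when $c\ge\sqrt3$ and $2-\Theta((c-1)^2)$ as $c\to1$. For every $c>1$ and both tasks, capped lists are polynomially more expensive than ordinary locality-sensitive hashing, whose exponent is $1+1/c^2$.
\end{abstract}

\maketitle

\section{Introduction}

DBSCAN~\cite{DBSCAN} calls a point \emph{core} if at least $\minPts$ points lie within distance $\eps$ of it, and builds clusters by linking core points that are within $\eps$ of each other. In high dimensions, the direct implementation of either step compares all pairs of points.

Xu and Pham~\cite{sDBSCAN} avoid this with a very light index, based on~\cite{CEOs}. Their algorithm, sDBSCAN, stores for each of $D$ random directions only the $m$ most extreme data points. Each point is then compared with the points stored under its own $k$ most extreme directions. The cap $m$ guarantees that $O(n(D+km))$ projections and comparisons are made, however crowded the data are.

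Their guarantee for clusters, however, concerns a variant whose lists have no cap. It assumes that clusters are \emph{thick}, meaning that nearby core points have $t$ core neighbors in common, and it comes without a subquadratic time bound. The cap is put back on empirical grounds. We ask what can be guaranteed with the cap in place, if the Gaussian scores may be replaced by any others.

\textbf{Prior arts on approximate DBSCAN.}
Gan and Tao~\cite{GanTao} let an algorithm treat distances between $\eps$ and $c\eps$ either way. For $\minPts=n^{o(1)}$, both steps then reduce to near neighbor queries with deletions~\cite{HIM}. These take total time $dn^{1+1/c^2+o(1)}$ with locality-sensitive hashing (LSH)~\cite{AI}, and less with data-dependent hashing~\cite{AR}. Okkels et al.~\cite{Okkels} give a provably subquadratic DBSCAN based on LSH. All these methods keep whole buckets.

Other methods use capped lists. DBSCAN++~\cite{DBSCANpp} compares every point with one sample, and Stars~\cite{Stars} compares the points of an LSH bucket with one leader, as in the spanners of~\cite{HIS,FN}. The use of thickness goes back to the edge sampling of~\cite{sng}.

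\textbf{Prior arts on lower bounds.}
The exponent $1/c^2$ is optimal for LSH~\cite{OWZ} and for symmetric filters~\cite{Christiani}. Krauthgamer and Petruschka~\cite{KP} transfer LSH lower bounds to two-hop spanners. The closest model to ours is the list-of-points model of Andoni et al.~\cite{ALRW}, whose balanced exponent is at least $1/(2c^2-1)$. In these hashing models, a bucket is the intersection of the data with a fixed set. A top-$m$ list is different, since its cutoff moves with the data. We know of no earlier lower bound that allows an arbitrary ranking.

\textbf{Contribution.}
We define \emph{top-$m$ indexes}, which allow any data-independent rules for admitting, ranking and probing. Table~\ref{tab} summarizes our bounds on their cost. Three consequences stand out.

First, no ranking compensates for the cap. For connecting clusters we find the exact exponent for every $c>1$, and it always exceeds that of LSH. At $c=2$ the exponent is $5/4$ for LSH and $4/3$ for the best top-$m$ index. It is $5/3$ for the best \emph{dense} index, which scores every point on every list.

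Second, for $c<\sqrt2$, connecting $t$-thick clusters costs $\Omega(n^2/t)$, and a uniform sample attains this up to a logarithm. For sDBSCAN itself, our lower bounds do not decrease with $t$, even at $t=n/2$.

Third, identifying core points is easier than connecting them. It is subquadratic for every $c>1$. Yet the saving in the exponent is only $\Theta((c-1)^2)$ as $c\to1$, whereas LSH saves $\Theta(c-1)$. For $1<c<\sqrt3$ we do not determine this exponent exactly.

The lower bounds are our main results. The matching constructions adapt known Gaussian filters.

\begin{table}[t]
\caption{Optimal exponent of the cost $n(D+km)$ for small constant $\eps$, $d=\Omega(\log n)$ and $3\le\minPts\le t\le n^{o(1)}$.}
\label{tab}
\begin{tabular}{lll}
\toprule
Task & Factor & Exponent\\
\midrule
Connect clusters & $1<c\le\sqrt2$ & $2$\\
Connect clusters & $c\ge\sqrt2$ & $1+1/(c^2-1)$\\
\quad with a dense index & $c\ge\sqrt2$ & $3/2+1/(2c^2-2)$\\
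Identify core points & $c\to1$ & $2-\Theta((c-1)^2)$\\
Identify core points & $c\ge\sqrt3$ & $1+1/(c^2-1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminary}

We define the model and the two tasks, and then list the inequalities used in the analysis.

\subsection{DBSCAN and thick clusters}

The data set $\bX$ is a multiset of $n$ points on the unit sphere in $\R^d$. Distances are Euclidean, so our factor $c$ is a factor $c^2$ in cosine distance. Two points are \emph{near} if their distance is at most $\eps$, and \emph{far} if it exceeds $c\eps$. A point is \emph{core} if at least $\minPts$ points, itself included, are near it. We call $\bX$ \emph{$t$-thick} if any two near core points have at least $t$ core points near both. This is Assumption~1 of~\cite{sDBSCAN}.

\subsection{Top-$m$ indexes}

To cover sampling methods, we give each data point an independent uniform \emph{seed} in $[0,1)$.

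\begin{definition}
A \emph{top-$m$ index} is a random countable family of \emph{lists}, drawn independently of the data and the seeds. List $i$ has a probe set $Q_i$, an admission set $U_i$ and a real score function, all measurable in the position and seed of a point. It stores the $m$ points of $\bX\cap U_i$ with the highest scores, or all of them if there are fewer. Ties are broken by seeds.

A point $x$ is a \emph{candidate} of $q$ if some list $i$ with $q\in Q_i$ stores $x$. The undirected \emph{candidate graph} joins each point to its candidates.

Suppose that a point at any fixed position lies, in expectation, in at most $D$ admission sets and at most $k$ probe sets. The \emph{budget} of the index is $K=D+km$, and its \emph{cost} is $nK$.
\end{definition}

The index may depend on $n,d,\eps,c,t$ and $\minPts$. Finding the lists of a point is free, which only strengthens the lower bounds.

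An index is \emph{dense} if every $U_i$ is the whole space. It is \emph{seedless} if its sets and scores depend only on positions, and any two fixed distinct positions tie with probability zero. With Gaussian vectors, sDBSCAN is dense and seedless. It has two lists per vector, one for each sign. Uniform sampling and LSH with one random leader per bucket are also top-$m$ indexes. So is any top-$m$ index applied after a data-independent feature map, such as the kernel features of~\cite{sDBSCAN}.

\begin{definition}
The index \emph{connects} $\bX$ if any two near core points are joined in the candidate graph by a path whose edges have length at most $c\eps$. It \emph{certifies} $\bX$ if every core point has, among itself and its neighbors in the candidate graph, at least $\minPts$ points within distance $c\eps$.
\end{definition}

An algorithm that counts and links only candidate pairs needs both properties to output a $c$-approximate DBSCAN clustering. The paths may have any number of edges and may use non-core points.

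\subsection{Heat flow and entropy}

On a flat torus $\Tor$, let $|A|$ denote the uniform probability of a set $A$, and let $\ip{\cdot}{\cdot}$ be the corresponding inner product. Put $P_sf(x)=\E f(x+V)$ with $V\sim N(0,sI)$. These operators are symmetric, satisfy $P_sP_{s'}=P_{s+s'}$, and multiply the Fourier mode $\chi$ by $e^{-s\lambda_\chi}$ for some $\lambda_\chi\ge0$.

Sa\u{g}lam~\cite[Theorem 1.3]{Saglam} proved that $\ip{v}{S^ju}^i\ge\ip{v}{S^iu}^j$ for every symmetric nonnegative matrix $S$, nonnegative unit vectors $u,v$, and positive integers $j\ge i$ of equal parity. Consequently, for rational $T\ge1$ and measurable $A,B\subseteq\Tor$,
\begin{equation}\label{eq:saglam}
\ip{\one_A}{P_1\one_B}^T\le\ip{\one_A}{P_T\one_B}\,(|A||B|)^{(T-1)/2}.
\end{equation}
To see this, write $T=j/i$ with $i,j$ even, and let $\Pi$ average over the cells of a grid. Apply the theorem to $S=\Pi P_{1/i}\Pi$ and the normalizations of $\Pi\one_A$ and $\Pi\one_B$. As the grid is refined, $\Pi$ tends strongly to the identity, which gives~\eqref{eq:saglam}.

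We also need three standard facts on relative entropy. If $\nu$ has mean $b$ and $\gamma_h=N(0,hI)$, then
\begin{align}
\KL(\nu\|\gamma_h)&=\tfrac{1}{2h}\|b\|^2+\KL(\nu\|N(b,hI)),\label{eq:mean}\\
\KL(\nu\|\gamma_h)&\le\tfrac h2\,\E_\nu\|\nabla\ln(d\nu/d\gamma_h)\|^2,\label{eq:lsi}\\
\ln\E_\gamma e^F&\ge\E_\nu F-\KL(\nu\|\gamma)\quad\text{for any law }\gamma.\label{eq:dv}
\end{align}
Here~\eqref{eq:lsi} is the logarithmic Sobolev inequality~\cite{Gross} and~\eqref{eq:dv} is the Donsker--Varadhan inequality.

\section{Random projection-based indexes}

We begin with the upper bounds. They use the spherical filters of~\cite{BDGL,Christiani,ALRW} and the leader argument of~\cite{HIS,Stars}. In this section $c>1$ and $\eps>0$ are arbitrary constants.

\subsection{Gaussian filters}

The map $x\mapsto(\zeta x,\sqrt{1-\zeta^2})$ keeps points on a unit sphere and scales all distances by $\zeta$. So we may assume that $\eps$ is as small as we like. Let $w=\eps/\sqrt{4-\eps^2}$. The tangent of half the angle between two points is at most $w$ if they are near, and more than $cw$ if they are far.

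Fix $B>0$ and $0\le\theta<1$. A \emph{filter} draws $g\sim N(0,I)$ and sets
\begin{gather*}
Q=\{x:g^\top x\ge\tau_+\},\qquad U=\{x:g^\top x\ge\tau_-\},\\
\tau_\pm=(1/w\pm\theta w)\sqrt{2B\ln n}.
\end{gather*}
Let $B_0=B(w^{-2}+\theta^2w^2)$. A point lies in $Q$ with probability $p_Q=n^{-B_0-2\theta B+o(1)}$, and in $U$ with probability $p_U=n^{-B_0+2\theta B+o(1)}$. If the half-angle tangent of $q,x$ is $zw$ with $z\ge1$, the bivariate Gaussian tail is governed by the corner $(\tau_+,\tau_-)$, because $z^2>\theta$. Hence
\[
\Pr[q\in Q,\ x\in U]=n^{-B_0-B(z^2+\theta^2/z^2)+o(1)}.
\]
Call this probability $p_1$ at $z=1$ and $p_2$ at $z=c$. By Slepian's inequality, the joint probability is at least $p_1$ for near pairs and at most $p_2$ for far pairs. Up to factors $n^{o(1)}$,
\begin{equation}\label{eq:filter}
\begin{gathered}
p_Q/p_1=n^{B(1-\theta)^2},\qquad p_U/p_1=n^{B(1+\theta)^2},\\
p_2/p_1=n^{-B(c^2-1)(1-\theta^2/c^2)}.
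\end{gathered}
\end{equation}

\subsection{Finding core points}

\begin{proposition}\label{pr:core}
Let $\bar\sigma=1/(c^2-1)$ if $c\ge\sqrt3$, and otherwise let
\[
\bar\sigma=1-2\Bigl(\frac{c^2-1}{c^2+1}\Bigr)^2 .
\]
There is a top-$m$ index with $K\le\minPts\cdot n^{\bar\sigma+o(1)}$ that certifies each data set with probability at least $1-1/n$.
\end{proposition}

\begin{proof}
Use $\lceil6\ln n/p_1\rceil$ independent filters with any scores. Put $\ell=\lceil2np_2/p_1\rceil$ and $m=\ell+\minPts$. A filter is \emph{good} for a near pair $(q,x)$ if $q\in Q$, $x\in U$, and $U$ contains fewer than $\ell$ data points far from $q$. By Markov's inequality this has probability at least $p_1-np_2/\ell\ge p_1/2$. So every near pair has a good filter with probability at least $1-1/n$.

Let $q$ be core. If a filter that is good for $(q,x)$ does not store $x$, then its list is full and holds at least $\minPts$ points within $c\eps$ of $q$. If this never happens, all points near $q$ are its candidates. In both cases $q$ has enough neighbors.

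For $c\ge\sqrt3$, take $\theta=0$ and $B=\bar\sigma$. Otherwise take
\[
\theta=\frac{c^2(3-c^2)}{3c^2-1},\qquad B=\frac{\bar\sigma}{(1+\theta)^2}.
\]
Substitution gives $1-B(c^2-1)(1-\theta^2/c^2)=4\theta B$ in both cases. By~\eqref{eq:filter}, $\ell=n^{4\theta B+o(1)}$, so $D$ and $k\ell$ are both $n^{\bar\sigma+o(1)}$.
\end{proof}

\subsection{Connecting core points}

For the rest of the paper, let $\rho=\min\{1,1/(c^2-1)\}$.

\begin{proposition}\label{pr:conn}
There is a top-$m$ index with $K=n^{\rho+o(1)}$, and a dense one with $K=n^{(1+\rho)/2+o(1)}$, that connects each data set with probability at least $1-1/n$. For $t$-thick data sets, a dense index with $K=O((n/t)\log n)$ also suffices.
\end{proposition}

\begin{proof}
For the last claim, let all points probe one list that holds a uniform sample of size $\min\{n,\lceil3(n/t)\ln n\rceil\}$. It misses all common neighbors of a given near pair of core points with probability at most $n^{-3}$. For $c\le\sqrt2$, one list holding all points proves the other claims. So let $c>\sqrt2$ and $\theta=0$, in which case a filter is a single cap.

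Build each list from the union $V$ of $G$ independent caps, where $Gp_Q\le1$. The points of $V$ probe the list, are admitted to it, and rank above all others. Use $\lceil12\ln n/(Gp_1)\rceil$ independent lists and
\[
m=\bigl\lceil4n\bigl(p_2/p_1+(G-1)p_Q\bigr)\bigr\rceil .
\]
Fix a near pair $q,x$, and let $p\ge p_1$ be the probability that a cap contains both. Some cap of $V$ contains both with probability at least $Gp/2$. Call a data point \emph{bad} if it is far from $q$ or from $x$. The expected number of pairs consisting of a cap that contains $q,x$ and a bad point in $V$ is at most
\[
nG\bigl(p_2+p(G-1)p_Q\bigr)\le mGp/4 .
\]
Thus, with probability at least $Gp_1/4$, the set $V$ contains $q$, $x$ and fewer than $m$ bad points. The list then stores either $x$ or $m$ points of $V$. So it stores a point that is not bad, and this point links $q$ to $x$. A union bound covers all near pairs.

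For the first index, take $G=1$ and $B=\rho$, and admit only $V$. Then $m=n^{o(1)}$ and $k=D=n^{\rho+o(1)}$. For the dense index, take $B=\rho/2$ and $G=\lceil n^{-1/2}/p_Q\rceil$, with $w$ so small that $p_Q\le n^{-1/2}$. Then $m=n^{1/2+o(1)}$ and $k=n^{\rho/2+o(1)}$, and there are $n^{(1+\rho)/2+o(1)}$ lists.
\end{proof}

\section{Theoretical analysis}

We now prove the lower bounds. Each hard instance has one essential near pair, surrounded by points that push it out of the lists.

\textbf{Standing conditions.} Fix $c>1$ and $\eta>0$. Throughout this section, $\eps$ is a constant that is small enough in terms of $c$ and $\eta$. The dimension satisfies $d\ge C_1\log n$ for a large enough $C_1=C_1(c,\eta,\eps)$, and $n$ is sufficiently large. Hidden constants may depend on $c,\eta,\eps$.

\subsection{Hide a pair behind shields}

Let $d_0=\Theta(\log n)$ with $2d_0\le d$, and let
\[
\Tor=(\R/\lambda\Z)\times\bigl(\R/\tfrac{2\pi}{\eps}\Z\bigr)^{d_0},
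\]
where $\lambda\le1$ is chosen below. A point $(x_0,\dots,x_{d_0})\in\Tor$ stands for the position $d_0^{-1/2}(\cos\eps x_j,\sin\eps x_j)_{j=1}^{d_0}$ on the sphere, with seed $x_0/\lambda$. The kernel of $P_1$ is at most $2(1+2\pi/\eps)^{d_0}=n^{O(1)}$.

Draw $q\in\Tor$ uniformly and $W\sim N(0,I)$, and let $x=q+W$. The pair $(q,x)$ is exchangeable. A \emph{shield $(v,s)$} consists of points $q+vW+V$ with independent $V\sim N(0,sI)$, where $s>0$ is a constant. Thus $(0,s)$ is centered at $q$ and $(1,s)$ at $x$. An instance consists of $q$, of $t\le n/2$ copies of $x$, and of a constant number of shields. The shields share the remaining points, so each has at least $N=\Omega(n)$.

\textbf{Distances.} Suppose that two points differ by $N(0,sI)$. Their squared distance on the sphere is an average of $d_0$ independent variables in $[0,4]$ with mean $2(1-e^{-\eps^2s/2})$. Each instance uses a constant $C>c^2$ that depends only on $c$ and $\eta$. For small $\eps$, the mean is below $\eps^2$ at $s=1$ and above $c^2\eps^2$ at $s\ge C$. By Hoeffding's inequality, with probability $1-o(1)$ the pair $q,x$ is near and all pairs with $s\ge C$ are far. We then call the instance \emph{regular}.

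\textbf{Copies and seeds.} Deleting points never destroys a candidate relation among the others. So we bound the probability of a relation in the \emph{reduced instance}, which has one copy of $x$, and afterwards take a union bound over the copies. We choose $\lambda$ so small that the zeroth coordinates of the reduced instance are within total variation distance $n^{-2}$ of independent uniform variables. They can then serve as the seeds, at an additive error of $n^{-2}$.

\textbf{One list.} Fix a list, and view its sets $Q,U$ as subsets of $\Tor$. For $y\in U$, let $U^y$ be the set of points of $U$ ranked above $y$, and let $r(y)=|U^y|$. Each tie class has measure zero, so $r$ maps the measure on $U$ to Lebesgue measure on $[0,|U|]$. Also, $U^y=\{r<r(y)\}$ up to a null set. Put $\delta=24m\ln n/N$. Let $\Sigma$ be the event that $q\in Q$, $x\in U$, and
\[
P_s\one_{U^x}(q+vW)\le\delta\quad\text{for every shield }(v,s).
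\]
The left side is the probability that a shield point is admitted and outranks $x$. The event $\Sigma$ depends only on $(q,W)$.

We say that the shields \emph{achieve exponent $\sigma$} if there is $a\in[\sigma,1]$ such that every list satisfies
\begin{equation}\label{eq:goal}
\Pr[\Sigma]\le O(\log n)\,\delta^{\sigma}|Q|^{a}|U|^{1-a}+|Q|\,n^{-3}.
\end{equation}
Adding more shields preserves this property.

\begin{lemma}\label{lm:sum}
If $K\le n$ and the shields achieve exponent $\sigma$, then in the reduced instance $x$ is a candidate of $q$ with probability $O(Kn^{-\sigma}\log^2n+n^{-2})$.
\end{lemma}

\begin{proof}
Suppose that $q\in Q$ and $x\in U$ but $\Sigma$ fails. In some shield, the number of admitted points that outrank $x$ is binomial with mean at least $24m\ln n$. By Chernoff's bound, the list stores $x$ with probability at most $n^{-3}$. So this list makes $x$ a candidate of $q$ with probability at most $\Pr[\Sigma]+|Q|n^{-3}$.

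Now sum over the lists and average over the index. We have $\E\sum_i|Q_i|\le k\le n$ and $\E\sum_i|U_i|\le D$. H\"older's inequality gives the bound $O(\log n)\,\delta^\sigma k^aD^{1-a}+O(n^{-2})$. Finally, $m^\sigma k^aD^{1-a}\le(km)^aD^{1-a}\le K$.
\end{proof}

\subsection{Remove the ranking}

The set $U^x$ in the definition of $\Sigma$ moves with $x$, so inequalities for fixed sets do not apply directly. For a shield at $q$, we split the ranking dyadically, in the manner of Christ and Kiselev~\cite{CK}. For a shield at $x$, we use symmetry and then the spectral argument of~\cite{OWZ}.

\begin{lemma}\label{lm:end}
Let $T\ge1$ be rational.
\begin{enumerate}
\item[(a)] The shield $(0,T)$ achieves exponent $1/T$.
\item[(b)] On lists with $U=\Tor$, the shields $(0,T)$ and $(1,T)$ together achieve exponent $(T+1)/(2T)$.
\item[(c)] If $T\ge2$, the shield $(1,T)$ achieves exponent $1/T$.
\end{enumerate}
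\end{lemma}

\begin{proof}
Let $a=(T+1)/(2T)\ge1/T$. We first show that for every $A\subseteq U$,
\begin{multline}\label{eq:rect}
\Pr[q\in Q,\ x\in A,\ P_T\one_{U^x}(q)\le\delta]\\
\le O(\log n)\,\delta^{1/T}|Q|^a|A|^{1-a}+|Q|\,n^{-3}.
\end{multline}
Let $\pi(q)$ be the largest $z\in[0,|U|]$ with $P_T\one_{\{r<z\}}(q)\le\delta$. It exists by continuity in $z$. The event in~\eqref{eq:rect} implies $r(x)\le\pi(q)$.

Bisect $[0,2)$ repeatedly, down to intervals of length $2^{-J}$. The probability that $q\in Q$ and that $r(x),\pi(q)$ share a smallest interval is at most $|Q|\,n^{O(1)}2^{-J}$. This is at most $|Q|n^{-3}$ for some $J=O(\log n)$.

In all other cases, some dyadic interval $I$ has $r(x)$ in its left half and $\pi(q)$ in its right half. Let $A_I\subseteq A$ and $Q_I\subseteq Q$ be the sets defined by these two conditions. For $q\in Q_I$ we have $A_I\subseteq\{r<\pi(q)\}$. Hence $\ip{\one_{Q_I}}{P_T\one_{A_I}}\le\delta|Q_I|$, and~\eqref{eq:saglam} gives
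\[
\Pr[q\in Q_I,\ x\in A_I]\le\delta^{1/T}|Q_I|^a|A_I|^{1-a}.
\]
Among intervals of one length, the sets $Q_I$ are disjoint, and so are the sets $A_I$. Applying H\"older's inequality at each of the $O(\log n)$ lengths proves~\eqref{eq:rect}. Taking $A=U$ proves (a).

Next let $A=\{y\in U:P_T\one_{U^y}(y)\le\delta\}$. When the shield $(1,T)$ is present, $\Sigma$ implies $x\in A$, so we may assume $|A|>0$. Of two points of $A$, almost surely one outranks the other. Since $P_T$ is symmetric,
\[
\ip{\one_A}{P_T\one_A}=2\int_AP_T\one_{A\cap U^y}(y)\,dy\le2\delta|A|.
\]
In the Fourier basis, $\ip{\one_A}{P_s\one_A}=\sum_\chi|\widehat{\one_A}(\chi)|^2e^{-s\lambda_\chi}$. The weights sum to $|A|$, and the constant mode contributes $|A|^2$. Therefore $|A|\le2\delta$. Inserting this in~\eqref{eq:rect} proves (b), because $1/T+1-a=a$.

If $T\ge2$, Jensen's inequality applied to the same sum gives $\|P_1\one_A\|_2^2\le(2\delta)^{2/T}|A|$. By Cauchy--Schwarz,
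\[
\Pr[\Sigma]\le\ip{\one_Q}{P_1\one_A}\le(2\delta)^{1/T}\sqrt{|Q||U|},
\]
which proves (c).
\end{proof}

\subsection{Connect clusters}

Shielding both ends of the pair gives bounds that match Proposition~\ref{pr:conn}.

\begin{theorem}\label{th:conn}
Assume the standing conditions, and let $3\le\minPts\le t\le n/2$. Suppose that a top-$m$ index connects each $t$-thick data set of size $n$ with probability at least $1/2$. With $\rho=\min\{1,1/(c^2-1)\}$:
\begin{enumerate}
\item[(a)] $K\ge n^{\rho-\eta}/t$;
\item[(b)] if the index is dense, $K\ge n^{(1+\rho)/2-\eta}/t$;
\item[(c)] if $c<\sqrt2$, then $km=\Omega(n/t)$, whatever $D$ is.
\end{enumerate}
For a seedless index, all three bounds hold without the division by $t$.
\end{theorem}

\begin{proof}
If $c<\sqrt2$, let $T=1$. Otherwise choose a rational $T>c^2-1$ with $1/T>\rho-\eta/2$. Let $C=T+1$, and use the shields $(0,T)$ and $(1,T)$. One side of the instance consists of $q$ and its shield. The other consists of the copies of $x$ and their shield.

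Two points of one shield differ with variance $2T\ge C$. Points on opposite sides differ with variance at least $C$, except for $q$ and the copies of $x$. Now consider a regular instance. A point in the shield of $q$ has at most two near points, so it is not core. A point in the shield of $x$ is core only if it is near $x$. The point $q$ and all copies of $x$ are core. So every core point is near all $t$ copies, and the instance is $t$-thick. To connect it, the candidate graph must have an edge from $q$ to a copy of $x$. Such an edge is therefore present with probability at least $1/2-o(1)$.

For (a) and (b) we may assume $K\le n$. The reduced instance is symmetric in $q$ and $x$, so Lemma~\ref{lm:sum} bounds both directions. Thus
\begin{equation}\label{eq:final}
1/2-o(1)\le2t\cdot O(Kn^{-\sigma}\log^2n+n^{-2}),
\end{equation}
with $\sigma$ from Lemma~\ref{lm:end}(a), or from Lemma~\ref{lm:end}(b) if the index is dense. This proves (a) and (b).

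For (c), we have $T=1$. Given $q$, the point $x$ and the points of the shield of $q$ are then independent and identically distributed. In the reduced instance, a list stores at most $m$ of them, so it stores $x$ with probability at most $m/N$. Each direction thus has probability at most $km/N$, and $1/2-o(1)\le2tkm/N$.

In a seedless index, all copies of $x$ probe the same lists. Moreover, if a list stores some copy, it almost surely stores $x$ in the reduced instance. The union bound over copies is then unnecessary.
\end{proof}

\subsection{Shield one side only}

To keep $q$ from being certified, \emph{all} shield points must be far from $q$. This rules out the shield $(0,T)$ above. Lemma~\ref{lm:end}(c) still handles $c\ge\sqrt3$. For $c$ near $1$, we place shields along the whole segment from $q$ to $x$ and show that one of them is effective.

\begin{lemma}\label{lm:line}
\leavevmode
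\begin{enumerate}
\item[(a)] For rational $\tau\in(0,1]$, the shield $(1,2\tau)$ achieves exponent $1/(1+\tau)$.
\item[(b)] Let $M$ be a positive multiple of $16$, and let $C=1+2/M$. The shields $(v,C-v^2)$ for $v=1/M,2/M,\dots,1$ achieve exponent $1/(1+2^{13}/M^2)$.
\end{enumerate}
\end{lemma}

The proof follows a random path from $q$ to $x$, takes a step backward, and then moves forward to a point that outranks $x$. Inserting a backward step is an idea from~\cite{Saglam}, and measuring entropy by drift is standard (see~\cite{Lehec}). We add two ingredients. The forward move is made to improve the rank, and the mean of the backward step is cancelled so that its cost is of second order.

Fix a list with $p=\Pr[\Sigma]>0$, and write $\ES$ for expectation conditioned on $\Sigma$. Put
\begin{gather*}
\alpha=\ln(|Q|/p),\qquad\beta=\ln(|U|/p),\qquad L=\ln(1/\delta),\\
u_s=\ln P_s\one_{U^x}.
\end{gather*}
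The random function $u_s$ is determined by $x$. It lies between $\ln r(x)$ minus a constant and $0$, so its expectations below are finite. For a positive integer $M$ and $h=1/M$, write $W=\xi_1+\dots+\xi_M$ with independent $\xi_j\sim N(0,hI)$. Let $z_j=q+\xi_1+\dots+\xi_j$.

\textbf{Backward steps.}
Let $\mathcal G_j=(x,\xi_{j+1},\dots,\xi_M)$, which determines $z_j$, and let $g_j=\Pr[\Sigma\mid\mathcal G_j]$. Before conditioning, $x$ is uniform and independent of the increments. So, given $\Sigma$ and $\mathcal G_j$, the increment $\xi_j$ has density $g_{j-1}/g_j$ with respect to $\gamma_h$. For $1\le j\le M$, define
\[
H_j=\ES\ln\frac{g_{j-1}}{g_j},\quad b_j=\ES[\xi_j\mid\mathcal G_j],\quad e_j=\frac{\ES\|b_j\|^2}{2h}.
\]

\begin{lemma}\label{lm:back}
We have $H_1\ge e_1\ge H_2\ge e_2\ge\dots\ge e_M\ge0$ and $\sum_jH_j\le\beta$.
\end{lemma}

\begin{proof}
Equation~\eqref{eq:mean} gives $H_j\ge e_j$. Let $j\ge2$. The event $\Sigma$ depends only on $x$ and $W$. So $g_{j-1}$, as a function of $\xi_j$, is a convolution with the Gaussian density of $\xi_{j-1}$. Differentiating that density gives $\nabla_{\xi_j}\ln g_{j-1}=b_{j-1}/h$. Now~\eqref{eq:lsi} yields $H_j\le e_{j-1}$. Finally, $g_0=1$ on $\Sigma$ and $g_M=0$ outside $U$, so
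\[
\sum_jH_j=\ES\ln(1/g_M)\le\ln\ES[1/g_M]\le\beta.\qedhere
\]
\end{proof}

\textbf{Forward steps.}
Let $\mathcal F_j=(q,\xi_1,\dots,\xi_j)$, $f_j=\Pr[\Sigma\mid\mathcal F_j]$ and $\phi_j=\ES\ln(1/f_j)$. Each difference $\Delta_j=\phi_{j-1}-\phi_j$ is an average relative entropy. As in the last proof, we get
\[
\alpha\ge\phi_0\ge\phi_1\ge\dots\ge\phi_M=0.
\]

\begin{lemma}\label{lm:fwd}
Let $1\le j\le M$ and $s=1-(j-1)h$. For every random vector $b$ with $e=\ES\|b\|^2/(2h)<\infty$,
\[
\ES\,u_s(z_{j-1}+b)\ge-\phi_{j-1}-2-he/s-2\sqrt{e(2\Delta_j+3)}.
\]
\end{lemma}

\begin{proof}
Fix $\mathcal F_{j-1}$, and let $\nu$ be the law of the continuation $(\xi_j,\dots,\xi_M)$ given $\Sigma$. It is the Gaussian law conditioned on a set of measure $f_{j-1}$. The \emph{quantile} of a continuation is the $\nu$-probability that another continuation ends at a point with smaller $r$. The quantile $\omega$ of the actual continuation is uniform on $[0,1]$, so $\ES\ln(2/\omega)=1+\ln2<2$.

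Let $\nu'$ be $\nu$ conditioned on a quantile in $[\omega/2,\omega)$. It is the Gaussian law conditioned on a set of measure $\omega f_{j-1}/2$, and all its endpoints lie in $U^x$. This set depends only on the sum $V$ of the increments. Hence $\E_{\nu'}V/s=\bar\xi/h$, where $\bar\xi=\E_{\nu'}\xi_j$. A Gaussian change of measure, followed by Jensen's inequality on this set, gives for every vector $b$
\begin{align*}
P_s\one_{U^x}(z_{j-1}+b)
&=\E_V\Bigl[\one_{U^x}(z_{j-1}+V)\exp\Bigl(\tfrac{b^\top V}{s}-\tfrac{\|b\|^2}{2s}\Bigr)\Bigr]\\
&\ge\frac{\omega f_{j-1}}{2}\exp\Bigl(\tfrac{b^\top\bar\xi}{h}-\tfrac{\|b\|^2}{2s}\Bigr),
\end{align*}
where $V\sim N(0,sI)$ in the first line. Take logarithms and expectations. By Cauchy--Schwarz, it remains to show that $\ES\|\bar\xi\|^2/(2h)\le2\Delta_j+3$.

Under $\nu'$, the density of $\xi_j$ with respect to $\gamma_h$ is at most $(2/\omega)f_j/f_{j-1}$. So~\eqref{eq:mean} gives
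\[
\|\bar\xi\|^2/(2h)\le\ln(2/\omega)+\E_{\nu'}\ln^+(f_j/f_{j-1}).
\]
Averaged over $\omega$, the density of $\nu'$ with respect to $\nu$ at quantile $y$ is at most $\int_y^{2y}(2/\omega)\,d\omega<2$. Also, $y\ln(1/y)\le1/2$ for all $y>0$, so $\ES\ln^+(f_j/f_{j-1})\le\Delta_j+1/2$. Together these give the required bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:line}]
(a) Write $\tau=i/M$. On $\Sigma$ we have $u_{2\tau}(x)\le-L$. Apply~\eqref{eq:dv} to the last $i$ increments given $x$. Then use Lemma~\ref{lm:back}, and Lemma~\ref{lm:fwd} with $b=0$:
\[
-L\ge\ES\,u_\tau(z_{M-i})-\sum_{j>M-i}H_j\ge-\alpha-2-\tau\beta.
\]
This says that $p^{1+\tau}\le O(\delta)|Q||U|^\tau$, which gives~\eqref{eq:goal}.

(b) Let $v=jh$ and $s=1-(j-1)h$. Given $(q,W)$, the point $z_j$ is Gaussian around $q+vW$ with variance $v(1-v)$. Conditioning on $\Sigma$ does not change this. Since $C-v^2=v(1-v)+s+h$, Jensen's inequality and the shield at $v$ give $\ES\,u_{s+h}(z_j)\le-L$.

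Given $\mathcal G_j$, apply~\eqref{eq:dv} to the conditional law of $\xi_j$, with $\gamma=N(b_j,hI)$ and $F(\xi)=u_s(z_j-\xi+b_j)$. By~\eqref{eq:mean},
\[
\ES\,u_{s+h}(z_j)\ge\ES\,u_s(z_{j-1}+b_j)-(H_j-e_j).
\]
Lemma~\ref{lm:fwd} now yields, for every $j$,
\begin{equation}\label{eq:step}
L-\phi_{j-1}\le2+(H_j-e_j)+he_j/s+2\sqrt{e_j(2\Delta_j+3)}.
\end{equation}

Consider $M/4<j\le M/2$. Here $s\ge1/2$. By Lemma~\ref{lm:back}, $e_j\le e_{M/4}\le4h\beta$, and the nonnegative terms $H_j-e_j\le e_{j-1}-e_j$ sum to at most $4h\beta$. So at least $M/8$ of these indices have $H_j-e_j\le32h^2\beta$. Call them \emph{good}. Let $Z=\alpha+\beta+M^3$, so that $h^3Z\ge1$. For good $j$, inequality~\eqref{eq:step} gives
\begin{equation}\label{eq:good}
L-\phi_{j-1}\le49h^2Z+\sqrt{32hZ\Delta_j}.
\end{equation}

Suppose that $L>\alpha+2^{12}h^2Z$, and let $y_j=(L-\phi_j)/(128hZ)$. This sequence is nondecreasing, with $y_0>32/M$ and $y_M-y_0\le M/128$. The term $49h^2Z$ is at most half the left side of~\eqref{eq:good}. Therefore
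\[
y_j\ge y_{j-1}+y_{j-1}^2\quad\text{for every good }j.
\]
As long as $y_{j-1}\le1$, a good step lowers $1/y$ by at least $1/2$. Since $1/y_0<M/32$, the sequence exceeds $1$ after $M/16$ good steps. Each of the next $M/16$ good steps adds at least $1$. This contradicts $y_M-y_0\le M/128$.

Hence $L\le(1+\kappa)\alpha+\kappa\beta+2^{12}M$, where $\kappa=2^{12}/M^2$. Equivalently, $p^{1+2\kappa}\le O(\delta)|Q|^{1+\kappa}|U|^\kappa$, with a constant that depends only on $M$. This gives~\eqref{eq:goal} with $\sigma=1/(1+2\kappa)$.
\end{proof}

\subsection{Certify core points}

\begin{theorem}\label{th:core}
There is an absolute constant $C_0$ for which the following holds under the standing conditions. Let $2\le\minPts\le n/2$. A top-$m$ index that certifies each data set of size $n$ with probability at least $1/2$ has $K\ge n^{\sigma_*-\eta}/\minPts$, where
\[
\sigma_*=\begin{cases}
1/(c^2-1)&\text{if }c\ge\sqrt3,\\[2pt]
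\max\bigl\{\tfrac{2}{c^2+1},\ 1-C_0(c-1)^2\bigr\}&\text{if }1<c<\sqrt3.
\end{cases}
\]
\end{theorem}

\begin{proof}
Assume $K\le n$, and take $t=\minPts$ copies of $x$. We use one of three families of shields.

If $c\ge\sqrt3$, take a rational $C>c^2$ close to $c^2$ and the shield $(1,C-1)$. It achieves $\sigma=1/(C-1)$ by Lemma~\ref{lm:end}(c).

If $c<\sqrt3$, the same choice with $C<3$ achieves $\sigma=2/(C+1)$ by Lemma~\ref{lm:line}(a).

If $c^2<9/8$, we may instead take the largest multiple $M$ of $16$ with $C=1+2/M>c^2$. Then $M=\Theta(1/(c-1))$ with absolute constants. The shields of Lemma~\ref{lm:line}(b) achieve some $\sigma\ge1-C_0(c-1)^2$. We take $C_0$ so large that this last expression is negative when $c^2\ge9/8$.

In each case, also include the shield $(1,T)$ with $T=\max\{1,C-1\}$, and note that $1/T\ge\sigma$. When the roles of $q$ and $x$ are exchanged, this becomes the shield $(0,T)$, and Lemma~\ref{lm:end}(a) applies. So Lemma~\ref{lm:sum} bounds both directions with exponent $\sigma$.

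Every shield $(v,s)$ used has $v^2+s\ge C$. In a regular instance, $q$ is therefore core and all shield points are far from it. Certifying $q$ requires an edge to a copy of $x$. Thus~\eqref{eq:final} holds, and the theorem follows.
\end{proof}

For $\minPts=n^{o(1)}$, Proposition~\ref{pr:core} matches this exponent when $c\ge\sqrt3$. As $c\to1$, both exponents are $1-\Theta((c-1)^2)$. Also, $\sigma_*>1/c^2$ for every $c>1$.

\subsection{Discuss the scope}

For sDBSCAN, all lists are full, so the cost is the number of scores evaluated plus the number of list entries read. By Theorem~\ref{th:conn}, no choice of $D$, $k$ and $m$ guarantees connected clusters at a cost of $O(n^{3/2})$. This holds for every constant $c$, even on data with thickness linear in $n$. If the radius is relaxed by a factor below $2$ in cosine distance, the cost must be $\Omega(n^2)$.

These are worst-case statements, and they are compatible with the accuracy reported in~\cite{sDBSCAN} on real data. They do not apply to the uncapped variant analyzed there. Nor do they cover scores learned from the data, or further comparisons chosen after seeing the first ones. The budget also charges $m$ for every probe. Ordinary LSH avoids the bounds because it keeps each bucket whole and reads only as much of it as a query needs.

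\section{Conclusion}

We determined the worst-case cost exponent for connecting DBSCAN clusters with data-independent top-$m$ lists, for every approximation factor and for both general and dense indexes. Compared with LSH, the cap turns $1/c^2$ into $\min\{1,1/(c^2-1)\}$, whichever ranking is used. For core points, the exponent is exact when $c\ge\sqrt3$, and its distance from $2$ is known up to a constant factor as $c\to1$. Its exact value for $1<c<\sqrt3$ remains open, as does the exact dependence on a polynomially large thickness when $c>\sqrt2$.

\end{document}
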